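# PROCESSING NETWORKS: HIGH-ACCURACY MINIMUM COST FLOW IN TIME $(mp+p^{O(1)})\,m^{o(1)}$ FOR PROCESSES OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network with $p$ processing nodes, at which flow is split or blended in fixed proportions. Let $m$ count the nodes and the ordinary arcs. The processing arcs, of which there may be about $mp$, are not counted. We solve the min cost flow problem in $(mp+p^{O(1)})\,m^{o(1)}$ operations under the following conventions:

1. the problem is feasible, and its costs, supplies and bounds are polynomially bounded in $m$.
2. the proportions hold exactly, while the cost and the other constraints may have an inverse polynomial additive error.
3. the algorithm is randomized and works in real arithmetic.

The same bound holds for any flow problem whose supplies and capacities are affine functions of $p$ additional bounded variables. If these functions are dense and $p$ is at most a small fixed power of $m$, the time is almost linear in the size of the input. The best earlier bound known to us in this range is $m^{1+o(1)}p^2$.

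## 1. Introduction

Koene [12] described the bases of a processing network as spanning trees with additional processing arcs. His aim was an algorithm that treats the network part of the problem at the price of a pure network. Simplex methods of this kind followed in [7,13].

Much more is now known about the two extreme cases. A pure network problem can be solved in time $m^{1+o(1)}$ [8], and recently in near-linear time [18]. A dense linear program with $m$ inequalities and $p$ variables can be solved to high accuracy in time $\tilde O(mp+p^3)$ [4]. Both bounds are essentially the time needed to read the input, in the second case when $p$ is small. A processing network contains both problems, and it is natural to ask whether such a bound survives their combination.

The known methods do not give one. General algorithms are superlinear in $m$ when the number of nodes is proportional to $m$. This applies to the interior point method of [5] and to the recent strongly polynomial algorithms (see [14]). Benders decomposition [1] with a modern cutting plane method [10] needs $\tilde O(p)$ rounds. Each round solves a pure network problem and also reads all $K$ processing arcs, for a total of
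$$\tilde O\big(p\,(m^{1+o(1)}+K)+p^3\big).$$
For dense processes this is of order $mp^2$.

We remove the term $pK$, so that the time becomes $(mp+p^{O(1)})m^{o(1)}$ for every $K$. This is an improvement when the processing arcs outnumber the other arcs by a polynomial factor and $p$ is a sufficiently small power of $m$. The conventions in the abstract apply throughout.

The obstacle is that after a change in the process levels we cannot afford to compute the new supplies at the nodes. We therefore carry these supplies implicitly on a system of paths, and evaluate a path only when its flow has changed noticeably. An iteration either gains enough to pay for its evaluations or yields a cutting plane. The proof of this alternative uses the fact that each arc influences only a few of the paths.

Several ingredients come from earlier work.

- The power barrier, the $\ell_1$ measure of a step and rebuilding in layers are from [8].
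- The routing in Lemma 2 follows the oblivious routing of Rozhoň et al. [17]. A dynamic relative of it appears in [9].
- Detecting large changes by sketches is the technique of [4,5].
- Alternating descent steps with cuts is familiar from bundle methods and from [6].

Chapter 2 formulates the problem and chapter 3 lists the results that we quote. The algorithm is developed in chapter 4, and the theorem is stated in chapter 5.

## 2. Mathematical formulation

Let $G(N,A)$ be a processing network without parallel processing arcs. As in [12], $PN$ is the set of processing nodes, $p=|PN|$, and $TA$ is the set of transportation arcs. The set $PA(i)$ consists of the arcs leaving a refining node $i$, or entering a blending node $i$. These sets are disjoint, and $|PA(i)|$ is the *order* of process $i$. Each arc $e\in PA(i)$ must carry a given fraction $\alpha_e>0$ of the total flow on $PA(i)$. Every arc has a cost $c_e$ and bounds $l_e,u_e$, and every node has a supply. We put $m=|N|+|TA|$.

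The bounds on $PA(i)$ confine the total flow on this set to an interval. We parametrize that interval affinely by $y_i\in[0,1]$ and substitute for the flows on the processing arcs. The result is an instance of

$$\text{(Q)}\qquad \min\ c^Tx+d^Ty\quad\text{subject to}\quad \partial x+By=b,\quad l(y)\le x\le u(y),\quad y\in[0,1]^p .$$

Here $\partial$ is the node-arc incidence matrix of a directed graph with at most $m$ nodes and arcs, with $+1$ at the tail of an arc. The matrix $B$ is arbitrary, and $l,u$ are arbitrary affine functions. For a processing network, $l$ and $u$ are constant and column $i$ of $B$ is the recipe of process $i$. Since some $\alpha_e$ in each process is at least $1/|N|$, polynomial bounds on the data carry over to (Q).

We assume that (Q) is feasible, that $p\le m$, and that all coefficients have absolute value at most $U=m^{O(1)}$. The required accuracy is $\eta\in[m^{-O(1)},1]$.

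Arithmetic, comparisons, rounding, elementary functions and random draws have unit cost. We take $m$ sufficiently large. *With high probability* means with failure probability at most $m^{-C}$, for any prescribed constant $C$.

**Lemma 1:** To find a pair with $y\in[0,1]^p$ that violates each other constraint of (Q) by at most $\eta$, and whose cost exceeds the optimum by at most $\eta$, it suffices to solve within additive error $\eta$ a problem

$$\text{(S)}\qquad \min\ c^Tx+d^Ty\quad\text{subject to}\quad \partial x+By=b,\quad x\ge0,\quad y\in[0,1]^p .$$

Its graph is strongly connected and has $O(m)$ arcs. Its data are polynomially bounded, all $c_e\ge1$, and $b$ and the columns of $B$ have sum zero. The reduction takes $O(mp)$ operations.

**Proof:** Replace each arc $e=(i,j)$ by a new node with demand $u_e(y)-l_e(y)$. This node receives an arc from $i$ with flow $x'_e$ and an arc from $j$ with flow $x''_e$. In the equation of $i$ replace $x_e$ by $l_e(y)+x'_e$, and in that of $j$ by $u_e(y)-x''_e$. Give the two arcs costs $c_e+U+1$ and $U+1$, and add $c_el_e(y)-(U+1)(u_e(y)-l_e(y))$ to the objective.

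Finally add a root, joined to every node in both directions by artificial arcs of cost $W$. Its equation is minus the sum of the others.

A solution of (Q) gives a solution of (S) with the same cost, if we retain the constant term. Conversely, take a solution of (S) with total artificial flow $a$, and put $x_e=l_e(y)+x'_e$. Each constraint of (Q) is violated by at most $a$. The cost in (Q) is at most the cost in (S) minus $(W-U-1)a$.

All arc costs in (S) are positive, so a nearly optimal solution has $Wa\le C_0$, where $C_0=m^{O(1)}$ does not depend on $W$. Choose $W\ge\max(U+1,C_0/\eta)$. □

From now on we consider (S), and $m$ denotes its number of arcs, which we may assume is at least $p$. Let $F(y)$ be the optimal cost for fixed $y$, and let $F^*$ be its minimum. By strong connectivity $F$ is finite and has Lipschitz constant $m^{O(1)}$.

## 3. Known results on pure networks and polytopes

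A positive number is called *moderate* if its logarithm has absolute value $O(\log^2m)$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

**Fact A** [8,2]. Let each arc of a strongly connected graph have a convex piecewise linear cost $f_e$. Suppose that $f_e$ is defined on a half-line bounded below, has at most three pieces, and has a moderate positive last slope. Let $z$ have sum zero, let all data be bounded by a moderate number, and let $\zeta$ be moderate. In time $m^{1+o(1)}$ one can find, with high probability, a flow $\Delta$ with $\partial\Delta=z$ and potentials $\pi$ such that
$$\sum_e\big(f_e(\Delta_e)-(\partial^T\pi)_e\Delta_e\big)\le\zeta+\sum_e\inf_t\big(f_e(t)-(\partial^T\pi)_et\big).$$

The cited results concern integer data, and this form follows by rounding. Represent the pieces by parallel arcs. Round costs and capacities down to a fine moderate grid, and round the supplies to that grid while preserving their sum. Solve exactly by [8], and obtain potentials from shortest paths in the residual graph [2]. The remaining imbalance can be sent along an in-tree and an out-tree, on the unbounded pieces.

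**Fact B** [15,16]. Given a connected undirected graph with positive lengths and a number $D>0$, one can sample a partition into clusters in time $O(m\log m)$. Each cluster has a centre and a spanning tree, in which all distances to the centre are $O(D\log m)$ with high probability. Each fixed ball of radius $2D$ lies within one cluster with probability at least $1/2$.

**Fact C** [3,11]. Let $Y\subseteq[0,1]^p$ be given by $O(p\log m)$ inequalities, and let $\rho=m^{-O(1)}$. There is an algorithm with time $(p\log m)^{O(1)}$ that, with high probability, does one of the following.

1. It reports correctly that $Y$ contains no ball of radius $\rho$.
2. It certifies that $Y$ contains a ball of radius $\rho/2$, and returns $z$ and $E$ with
$$z+E\mathbb B\subseteq Y\subseteq z+100p\,E\mathbb B.$$
Every closed halfspace that meets $z+E\mathbb B$ then contains at least one fifth of the volume of $Y$.

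Here $z$ approximates the centroid, and $20E$ approximates the square root of the covariance matrix of $Y$.

## 4. Solving processing networks with implicit flows

A *route* $r$ is a path in the underlying undirected graph. We write $P_r$ for the signed vector of a unit flow along it. For arc lengths $\ell$, the length of the route is $\ell(P_r)=\sum_{e\in P_r}\ell_e$. Inner products such as $\ell^TP_r$ do take the signs into account.

### 4.1. Routes for fixed lengths

**Lemma 2:** There is a number $\gamma=(\log m)^{O(1)}$ with the following property. For moderate lengths $\ell$ one can construct, in time $O(\gamma m)$ and with high probability, a family of routes and a matrix $(R_{ri})$ indexed by routes and nodes, such that:

1. $\sum_r(Rz)_r\,\partial P_r=z$ whenever $z$ has sum zero.
2. every arc lies on at most $\gamma$ routes.
3. every column of $R$ has at most $\gamma$ nonzero entries.
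4. $\sum_r\ell(P_r)|R_{ri}-R_{rj}|\le\gamma\operatorname{dist}_\ell(i,j)$ for all nodes $i,j$.

**Proof:** Scale the shortest length to 1. Put $D_k=(C\log m)^k/4$ for a large constant $C$. At scale $0$ the clusters are the single nodes. At the first scale where $D_k$ exceeds the diameter there is one cluster, with a shortest path tree. At each of the $O(\log^2m)$ scales in between, draw $J=O(\log m)$ partitions from Fact B with $D=D_k$. Their trees have radius at most $D_{k+1}$.

For a cluster $I$ at an intermediate scale $k$ put
$$w_I(i)=\min\{1,\ (\operatorname{dist}(i,N\setminus I)/D_k-1)_+\}.$$
These numbers are found by one run of Dijkstra's algorithm per partition. With high probability $\sum_Iw_I(i)\ge1$ for every node $i$. Normalize them to a probability distribution $\mu^k_i$ on the clusters of scale $k$. At the two extreme scales, let $\mu_i^k$ be concentrated on the cluster containing $i$.

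Each $\mu_i^k$ has support of size at most $J$, and
$$\|\mu_i^k-\mu_j^k\|_1\le4J\operatorname{dist}(i,j)/D_k .$$
If $\mu_i^k(I)>0$ and $\mu_i^{k+1}(I')>0$, then the centre of $I$ is within distance $D_{k+1}$ of $i$, and so belongs to $I'$. Send the amount $\mu_i^k(I)\mu_i^{k+1}(I')$ from the centre of $I$ to the centre of $I'$, in the tree of $I'$. Summed over $k,I,I'$, this is a unit flow from $i$ to the centre of the top cluster.

Regard each partition as a rooted forest $\mathcal F$, and let $f_i^{\mathcal F}$ be the part of this flow sent in $\mathcal F$. It is a combination of at most $J$ paths to a root. The paths used between scales $k$ and $k+1$ have length at most $D_{k+2}$. Hence
$$(1)\qquad\sum_{\mathcal F}\sum_e\ell_e\,|f_i^{\mathcal F}-f_j^{\mathcal F}|_e\le(\log m)^{O(1)}\operatorname{dist}(i,j).$$

Now fix a forest and orient it towards the roots. Take its heavy path decomposition, so that a path to a root meets $O(\log m)$ heavy paths, each in an end segment. Halve every heavy path recursively. All the resulting intervals are routes, and routes from different forests are kept distinct.

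For a flow $f$ in the forest, let $\bar f_r$ be its $\ell$-weighted average on the interval $r$. Put $\chi_r(f)=\bar f_r-\bar f_{r'}$, where $r'$ is the interval of which $r$ is a half. If $r$ is a whole heavy path, put $\chi_r(f)=\bar f_r$. Telescoping gives $f=\sum_r\chi_r(f)P_r$. Since each arc lies in $O(\log m)$ intervals,
$$(2)\qquad\sum_r\ell(P_r)|\chi_r(f)|\le2\sum_r\sum_{e\in P_r}\ell_e|f_e|\le O(\log m)\sum_e\ell_e|f_e| .$$
If $f$ is a path to a root, only $O(\log^2m)$ of the coefficients are nonzero, and they can be computed from prefix sums.

Define $R_{ri}=\chi_r(f_i^{\mathcal F})$ for $r$ in $\mathcal F$. Properties 1–3 follow from the construction, and property 4 follows from (1) and (2). □

### 4.2. Routes for changing lengths

The lengths will change in at most $T\le m^2$ rounds. We maintain a family of routes, each with a fixed vector $q_r\in\mathbb R^p$. A change $v$ of the process levels will send the amount $q_r^Tv$ along $r$. Put
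$$t_r(v)=\ell(P_r)\,q_r^Tv,\qquad k=\lceil\sqrt{\log m}\,\rceil,\qquad\Gamma=(1+3\gamma)^{k+1}=m^{o(1)} .$$

**Lemma 3:** Suppose that the lengths remain moderate and that $Q$ single changes of length occur in all. With high probability a family with the following properties can be maintained.

1. $\sum_r\partial P_r\,q_r^T=-B$. Every arc lies on at most $\Gamma$ routes, and no arc on a route changes its length during the life of that route.
2. For every set $S$ of arcs one can find, in time $m^{1+o(1)}$, a set $D(S)$ of at most $\Gamma|S|$ routes such that
$$\sum_{r\notin D(S)}|t_r(v)|\le\Gamma\sum_{e\notin S}\ell_e|w_e|\qquad\text{whenever }\partial w=-Bv .$$
3. The number of routes ever created is $(m+Q)m^{o(1)}$. The total time is $(p(m+Q)+mT)m^{o(1)}$.

**Proof:** The routes are kept in layers $0,\dots,k$, some of which may be empty. To *build* layer $j$, first discard all layers numbered $j$ or higher. Put
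$$Z=-B-\sum_{r\text{ in layers}<j}\partial P_r\,q_r^T .$$
Apply Lemma 2 with the current lengths to obtain a matrix $R^j$. The new routes are those with $R^j_{ri}\ne0$ for some nonzero row $i$ of $Z$, and $q_r^T$ is row $r$ of $R^jZ$. Initially we build layer 0.

Define $D(S)$ layer by layer. A route $r$ in layer $j$ belongs to $D(S)$ in either of two cases:

- it contains an arc of $S$;
- $R^j_{ri}\ne0$ for an end node $i$ of an arc of $S$, or of a route of $D(S)$ in a lower layer.

By properties 2 and 3 of Lemma 2, each layer multiplies the number of arcs and routes involved by at most $1+3\gamma$. So $|D(S)|\le\Gamma|S|$.

Let $\Lambda=\lceil m^{3/k}\rceil=m^{o(1)}$. In round $s$, let $S$ be the set of arcs that change length, and *delete* the routes of $D(S)$. Then build layer $k-i$, where $\Lambda^i$ is the highest power of $\Lambda$ dividing $s$. As $\Lambda^k>T$, layer 0 is never rebuilt. This establishes assertion 1.

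For assertion 2, let $r\notin D(S)$ be a present route in layer $j$. When that layer was built,
$$Zv=\sum_ew_e\,\partial_e-\sum_{r'}(q_{r'}^Tv)\,\partial P_{r'},$$
where $\partial_e$ is column $e$ of $\partial$ and $r'$ runs over the routes then present in lower layers. Apply row $r$ of $R^j$. The route $r$ has survived all deletions and is not in $D(S)$. Its row therefore vanishes on the end nodes of:

- every arc that is in $S$ or has changed length since;
- every route $r'$ that is in $D(S)$ or has been deleted since.

The remaining arcs and routes still have the lengths they had when the layer was built. Let $N_j$ be the sum of $|t_r(v)|$ over the routes of layer $j$ outside $D(S)$. Property 4 of Lemma 2 gives
$$N_j\le\gamma\Big(\sum_{e\notin S}\ell_e|w_e|+\sum_{i<j}N_i\Big),$$
and assertion 2 follows by induction.

Finally, when a layer $j\ge1$ is built, $Z$ equals the sum of $\partial P_rq_r^T$ over the routes deleted from lower layers since one of those layers was last built. Each such term has two nonzero rows, so it causes at most $2\gamma$ new routes and $O(\gamma p)$ operations. A deleted route occurs in at most $\Lambda$ such sums for each $j$, and at most $\Gamma Q$ routes are deleted. All other work costs $m^{1+o(1)}$ per round. This proves assertion 3. □

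Fix the parameters
$$\varepsilon=\frac1{1000\Gamma},\qquad L=4\lceil\log_2m\rceil+2,\qquad\delta=\frac{\varepsilon}{10\Gamma L},$$
and define the *truncated size* of $v$ as
$$\tau(v)=\sum_r\min\{|t_r(v)|,\delta\}.$$
It is subadditive in $v$. There are at most $\Gamma m$ routes at any time.

**Lemma 4:** At an additional cost of $p\,m^{o(1)}$ per route created, we can answer queries of the following kind: given $v$, list exactly the routes with $|t_r(v)|\ge\delta$. A query takes time $(1+\tau(v))\,p\,m^{o(1)}$. Any polynomial number of adaptively chosen queries is answered correctly with high probability.

**Proof:** Place the routes of each layer at the leaves of a balanced binary tree. Give each route $O(\log m)$ independent random signs. Each tree node stores the corresponding signed sums of the vectors $\ell(P_r)q_r$ below it. Deleting a route updates its ancestors.

A query descends from a node if one of its stored sums has an inner product with $v$ of absolute value at least $\delta$. If a route below the node has $|t_r(v)|\ge\delta$, each sum passes this test with probability at least $1/2$. Conversely, the routes below a node that passes contribute at least $\delta$ to $\tau(v)$. So at most $\tau(v)/\delta$ nodes pass at each depth. At a leaf the test is exact.

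To handle adaptivity, consider the run in which every query receives its exact answer. Its queries are independent of the signs, so a union bound applies to them. The actual run agrees with this one until the first error. □

### 4.3. The state of a phase

A *phase* receives a point $y$ and a number $G$, with $\eta/2\le G\le m^{O(1)}$ and $F(y)-F^*\le G$. It has to return a point with $F-F^*\le G/2$.

By Fact A find a flow for $y$ whose cost is within $G/4$ of $F(y)$. Add a small positive circulation of cost at most $G/4$, so that all flows are at least some $x_{\min}=m^{-O(1)}$. Choose $X=m^{O(1)}$ with $X\ge mx_{\min}$, such that every solution of cost at most $F^*+2G$ has all flows at most $X/2$. Put
$$\beta=\frac1{\lceil\log_2(X/x_{\min})\rceil},\qquad M=\frac{100m}\beta,\qquad\theta_0=\frac\varepsilon{10p},\qquad g=\theta_0M .$$
Thus $1/\beta=\Theta(\log m)$. Multiply the objective by $M/G$, so that from now on $G=M$.

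With $\varphi(t)=(X/t)^\beta/\beta$, the potential is
$$\Phi(x,y)=c^Tx+d^Ty-F^*+\sum_e\varphi(x_e).$$
Initially $\Phi\le2M$. The pair $(x,y)$ will remain feasible for (S), and $\Phi$ will never increase. Consequently $\sum_e(X/x_e)^\beta\le200m$, and all $x_e$ are moderate.

The flow $x$ is not stored. We store a vector $\tilde x$, and for each route a pointer to an earlier value $y_r$ of $y$, such that
$$x=\tilde x+\sum_rP_r\,q_r^T(y-y_r).$$
To *settle* a route is to add its term to $\tilde x$ and set $y_r=y$. This does not alter $x$. A route is settled before it is deleted or discarded, and a new route starts with $y_r=y$.

We also store reference values $\bar x_e$, initially equal to $x_e$. At the start of every iteration they satisfy
$$(3)\qquad|x_e-\bar x_e|\le2\varepsilon\bar x_e .$$
The lengths are $\ell_e=|\varphi'(\bar x_e)|$. Since $\ell_e\bar x_e=(X/\bar x_e)^\beta$, they are moderate, and
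$$(4)\qquad\ell_e\bar x_e\ge1,\qquad\sum_e\ell_e\bar x_e\le400m,\qquad\sum_e\ell_ex_e\le800m .$$

The vectors $\sum_r(c^TP_r)q_r$ and $\sum_r(\ell^TP_r)q_r$ are maintained as routes come and go. This takes $O(p)$ operations per route, because the terms do not change during its life.

Finally we keep a polytope $Y$, initially $[0,1]^p$, in which we look for
$$Y^*=\{y\in[0,1]^p:\ F(y)\le F^*+M/10\}.$$
By the Lipschitz bound, $Y^*$ contains a ball of a known radius $\rho=m^{-O(1)}$.

### 4.4. One iteration

Apply Fact C to $Y$. If it reports that $Y$ contains no ball of radius $\rho$, the phase ends. Otherwise it returns $z$ and $E$, and we choose a step.

**Lemma 5:** In time $(m+p^3)m^{o(1)}$ one can find, with high probability, a point $y^\circ\in z+E\mathbb B$, a number $\theta\in(0,\theta_0]$ and a set $H$ of at most $m^{1+o(1)}/p$ routes. For $v=\theta(y^\circ-y)$ they satisfy:

1. $\tau(v)\le5\Gamma g$, and either $\theta=\theta_0$ or $\tau(v)\ge\Gamma g$.
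2. every route $r\notin H$ has $|t_r(v)|<\delta$ and $\theta\,\ell(P_r)\,|E^Tq_r|\le2\delta\sqrt p$.

**Proof:** Draw $J=O(\log m)$ independent sign vectors $s^i\in\{-1,1\}^p$, and put $y^i=z+Es^i/\sqrt p$. By the Paley–Zygmund inequality and symmetry, a fixed route satisfies
$$|t_r(y^i-y)|\ge\frac{\ell(P_r)|E^Tq_r|}{2\sqrt p}$$
with probability at least $3/32$. So with high probability every route satisfies this for some $i$.

For $\theta=\theta_0,\theta_0/2,\dots$ estimate all the numbers $\tau(\theta(y^i-y))$ within $\Gamma g/3$, by sampling routes uniformly. There are at most $\Gamma m$ terms, each lies in $[0,\delta]$, and $g\ge10\varepsilon m/p$. Hence $O(p^2\log m)$ samples suffice, by Hoeffding's inequality.

Stop at the first $\theta$ for which all estimates are at most $4\Gamma g$. This takes $O(\log^2m)$ halvings, since assertion 2 of Lemma 3, with $S=\emptyset$, bounds $\sum_r|t_r(y^i-y)|$ by a moderate number. Let $y^\circ$ be the point with the largest estimate.

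All the true values are at most $5\Gamma g$. If $\theta<\theta_0$, some true value at $2\theta$ exceeded $\frac{11}3\Gamma g$. By subadditivity the corresponding value at $\theta$ exceeds $\frac{11}6\Gamma g$, and so $\tau(v)\ge(\frac{11}6-\frac23)\Gamma g\ge\Gamma g$.

Let $H$ consist of the routes with $|t_r(\theta(y^i-y))|\ge\delta$ for some $i$. Then $|H|\le5J\Gamma g/\delta$, Lemma 4 lists $H$ in time $m^{1+o(1)}$, and assertion 2 holds. □

The routes outside $H$ will carry the flow
$$\xi=\sum_{r\notin H}P_r\,q_r^Tv,$$
which we never compute. Writing $\tau=\tau(v)$, we have by Lemma 5 and (4)
$$(5)\qquad\sum_e\ell_e|\xi_e|\le\tau,\qquad|\xi_e|\le\Gamma\delta/\ell_e\le\varepsilon\bar x_e/10 .$$
The numbers $c^T\xi$ and $\ell^T\xi$ are available. They are obtained from the two maintained vectors by subtracting the terms of $H$.

The supplies belonging to $H$ are routed by a pure network problem. For $\Delta_e\ge-\varepsilon\bar x_e$ put
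$$\bar\Delta_e=\min\{\Delta_e,\varepsilon\bar x_e\},\qquad\psi_e(\Delta_e)=-\ell_e\bar\Delta_e+20\varepsilon\ell_e|\bar\Delta_e| .$$
The function $\psi_e$ is convex, with slopes $-(1+20\varepsilon)\ell_e$, $-(1-20\varepsilon)\ell_e$ and $0$. Apply Fact A, with $\zeta=g/100$, to
$$\min\ c^T\Delta+\sum_e\psi_e(\Delta_e)\quad\text{subject to}\quad\partial\Delta=\sum_{r\in H}(q_r^Tv)\,\partial P_r .$$
Then $\partial(\Delta+\xi)=-Bv$. Compute
$$V=d^Tv+(c-\ell)^T\xi+c^T\Delta+\sum_e\psi_e(\Delta_e).$$

If $V<-g/5$ we make a *descent*, replacing $(x,y)$ by $(x+\Delta+\xi,\ y+v)$. Otherwise we leave $(x,y)$ unchanged and make a *cut* in $Y$ through $y^\circ$.

### 4.5. Descent or cut

**Lemma 6:** A descent preserves feasibility and lowers $\Phi$ by at least
$$g/10+10\varepsilon\sum_e\ell_e|\bar\Delta_e| .$$

**Proof:** The equations of (S) are preserved, and $y+v$ lies between $y$ and $y^\circ$. By (3) and (5), both $x_e$ and $x_e+\bar\Delta_e+\xi_e$ lie within $4\varepsilon\bar x_e$ of $\bar x_e$. In particular the new flow is positive.

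On that interval $|\varphi'+\ell_e|\le10\varepsilon\ell_e$. Since $\varphi$ is decreasing and $\Delta_e\ge\bar\Delta_e$,
$$\varphi(x_e+\Delta_e+\xi_e)-\varphi(x_e)\le-\ell_e(\bar\Delta_e+\xi_e)+10\varepsilon\ell_e(|\bar\Delta_e|+|\xi_e|).$$
So $\Phi$ changes by at most $V+10\varepsilon\tau-10\varepsilon\sum_e\ell_e|\bar\Delta_e|$. Finally $10\varepsilon\tau\le g/20$. □

The cut is built from the potentials $\pi$ of Fact A. Put $\sigma=c-\partial^T\pi$. The infima in Fact A are finite, so $\sigma\ge0$. Define
$$\omega_e=\bar x_e\big(|\sigma_e-\ell_e|-20\varepsilon\ell_e\big)_+,\qquad\Omega=\sum_e\omega_e .$$
The minimum of $\sigma_et+\psi_e(t)$ is $-\varepsilon\omega_e$. Therefore
$$(6)\qquad\sigma^T\Delta+\sum_e\psi_e(\Delta_e)\le-\varepsilon\Omega+g/100 .$$

Let $S=\{e:\sigma_e<\ell_e/2\}$. By (4) each arc of $S$ has $\omega_e\ge1/4$, so $|S|\le4\Omega$. Put
$$a=d-B^T\pi,\qquad\nu=\sum_{r\notin D(S)}\operatorname{sign}(t_r(v))\,\ell(P_r)\,q_r,\qquad h=a+\frac\nu{2\Gamma}.$$
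The vector $a$ is the usual normal of a Benders cut. The additional term $\nu$ lets us also reject a point $y^\circ$ that is too expensive to move towards.

**Lemma 7:** Suppose that $V\ge-g/5$ and $c^Tx+d^Ty\ge F^*+M/2$. Then every $y^*\in Y^*$ satisfies
$$\theta\,h^T(y^*-y^\circ)\le-g/10-\varepsilon\Omega/2 .$$

**Proof:** Let $x^*$ be an optimal flow for $y^*$, and put $v^*=\theta(y^*-y)$. We estimate $a$ and $\nu$ at $v$ and at $v^*$.

Since $\partial(\Delta+\xi)=-Bv$, we have $a^Tv=d^Tv+(c-\sigma)^T(\Delta+\xi)$. Hence
$$V=a^Tv+(\sigma-\ell)^T\xi+\sigma^T\Delta+\sum_e\psi_e(\Delta_e).$$
Now $|\sigma_e-\ell_e|\le20\varepsilon\ell_e+\omega_e/\bar x_e$, so (5) gives $(\sigma-\ell)^T\xi\le20\varepsilon\tau+\varepsilon\Omega/10$. Together with (6),
$$(7)\qquad a^Tv\ge V+\tfrac9{10}\varepsilon\Omega-20\varepsilon\tau-g/100 .$$

Similarly, $\partial(x^*-x)=-B(y^*-y)$ gives
$$a^Tv^*=\theta\,(c^Tx^*+d^Ty^*-c^Tx-d^Ty)-\theta\,\sigma^T(x^*-x).$$
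By (3) and (4), $\sigma^Tx\le2\sigma^T\bar x\le1600m+2\Omega$. As $\theta\le\varepsilon/10$,
$$(8)\qquad a^Tv^*\le-\tfrac25\theta M-\theta\,\sigma^Tx^*+1600\,\theta m+\tfrac15\varepsilon\Omega .$$

Each route of $D(S)$ contributes at most $\delta$ to $\tau$, however large its $|t_r(v)|$ may be. Thus
$$(9)\qquad\nu^Tv\ge\tau-\delta|D(S)|\ge\tau-4\delta\Gamma\Omega .$$

Finally apply assertion 2 of Lemma 3 with $w=\theta(x^*-x)$. Outside $S$ we have $\ell_e\le2\sigma_e$, so
$$(10)\qquad\nu^Tv^*\le\Gamma\theta\sum_{e\notin S}\ell_e(x^*_e+x_e)\le\Gamma\theta\,(2\sigma^Tx^*+800m).$$

Combine (7)–(10). The terms in $\sigma^Tx^*$ cancel. Using $2000m\le M/15$, $2\delta\le\varepsilon/5$ and $20\varepsilon=1/(50\Gamma)$, we get
$$h^T(v^*-v)\le-\frac{\theta M}3-\frac\tau{3\Gamma}-V+\frac g{100}-\frac{\varepsilon\Omega}2 .$$
By Lemma 5, either $\theta M=g$ or $\tau\ge\Gamma g$. The claim follows from $\frac13-\frac15-\frac1{100}>\frac1{10}$. □

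Computing $h$ exactly would cost $mp$ operations. The margin in Lemma 7 allows us to sample it.

**Lemma 8:** In time $(m+p^7)m^{o(1)}$ one can compute a vector $\hat h$ such that, with high probability,
$$\theta\,|(\hat h-h)^T(y'-y^\circ)|\le g/20+\varepsilon\Omega/2\qquad\text{for all }y'\in Y .$$

**Proof:** By assertion 1 of Lemma 3,
$$h=d+\sum_r\big((c-\ell)^TP_r\big)q_r+\sum_r\kappa_r\,\ell(P_r)q_r,\qquad\kappa_r=\frac{(\ell-\sigma)^TP_r}{\ell(P_r)}+\frac{s_r}{2\Gamma},$$
where $s_r=0$ on $D(S)$ and $s_r=\operatorname{sign}(t_r(v))$ elsewhere. The first sum is maintained. In the second, we add the terms with $r\in H$ exactly and sample the rest.

The weights $\mu_r=1+|(\ell-\sigma)^TP_r|/\ell(P_r)$ satisfy $\mu_r\ge|\kappa_r|$, and they can all be computed in time $O(\Gamma m)$. Since $\bar x_e\ell(P_r)\ge1$ for $e\in P_r$, we have $\mu_r\le2+\sum_{e\in P_r}\omega_e$. Their sum $\mu$ over $r\notin H$ is therefore at most $\Gamma(2m+\Omega)$.

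Draw $r\notin H$ with probability $\mu_r/\mu$, and return the unbiased estimate $\mu\kappa_r\ell(P_r)q_r/\mu_r$. This takes $O(p+\log m)$ operations. By Lemma 5, the image of the estimate under $\theta E^T$ has norm at most $2\mu\delta\sqrt p$.

Average $s$ independent estimates. By Hoeffding's inequality in each coordinate, with high probability
$$\theta\,|E^T(\hat h-h)|=O\big(\mu\,p\sqrt{(\log m)/s}\,\big).$$
Moreover $y'-y^\circ\in101p\,E\mathbb B$ for $y'\in Y$. Since $g\ge10\varepsilon m/p$, it suffices to take $s=O(p^6\Gamma^2\varepsilon^{-2}\log m)$. □

The cut replaces $Y$ by $Y\cap\{y':\hat h^T(y'-y^\circ)\le0\}$. If $\hat h=0$, the phase ends.

### 4.6. The amount of work

By Lemma 6 a phase has at most $T=20/\theta_0=p\,m^{o(1)}$ descents. Let $y_s$ be the value of $y$ after descent $s$. That descent is carried out as follows.

1. Settle the routes of $H$. Add $\Delta$ to $\tilde x$ and $v$ to $y$. Set $y_r$ to the new $y$ for $r\in H$, since their share of the step is already contained in $\Delta$.
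2. For each $j\ge0$ such that $2^j$ divides $s$, list the routes with $|t_r(y_s-y_{s-2^j})|\ge\delta$ by Lemma 4, and settle them.
3. For each arc with $|\tilde x_e-\bar x_e|>\varepsilon\bar x_e$, *reset* $\bar x_e$ to $\tilde x_e$.
4. Update the lengths of the reset arcs, and perform one round of Lemma 3.

**Lemma 9:** This procedure maintains (3). Over a phase it takes time $m^{1+o(1)}p$.

**Proof:** After step 2, consider the time since the pointer $y_r$ of a route was last set. It splits into at most $L$ dyadic intervals. At the end of each of them the route was present and was not listed. Hence $|t_r(y-y_r)|\le L\delta$, and
$$|x_e-\tilde x_e|\le\Gamma L\delta/\ell_e\le\varepsilon\bar x_e/10 .$$
An arc that is not reset therefore satisfies (3). For an arc that is reset, the new reference value is at least half the old one. So afterwards $|x_e-\bar x_e|\le\varepsilon\bar x_e/5$. Step 4 does not change $x$ or $\bar x$.

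At the next reset of this arc, $|x_e-\bar x_e|\ge\frac9{10}\varepsilon\bar x_e$. Either some intervening descent had $\bar\Delta_e=\varepsilon\bar x_e$, or all had $\bar\Delta_e=\Delta_e$. In both cases, by (4), the sum of $\ell_e(|\bar\Delta_e|+|\xi_e|)$ over these descents is at least $\varepsilon/2$. The same argument covers the first reset.

By Lemma 6 and (5), the sum of these quantities over all arcs and descents is at most
$$\frac{2M}{10\varepsilon}+5\Gamma gT=\frac M{5\varepsilon}+100\Gamma M .$$
So there are at most $M/\varepsilon^2=m^{1+o(1)}$ resets. By Lemma 3, $m^{1+o(1)}$ routes are created, and they are maintained in time $m^{1+o(1)}p$.

Next consider a query in step 2. A route that was present throughout the interval contributes no more to $\tau(y_s-y_{s-2^j})$ than it contributed to the individual steps together. Any other route contributes at most $\delta$. Therefore
$$\tau(y_s-y_{s-2^j})\le2^j\cdot5\Gamma g+\delta\cdot(\text{number of routes created in the interval}).$$
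For fixed $j$ the intervals are disjoint, so these bounds add up to $m^{1+o(1)}$. By Lemma 4, all queries and the inner products needed for settling take time $m^{1+o(1)}p$. Adding the settled flows to $\tilde x$ takes time $m^{1+o(1)}$ per descent. □

The cost $c^Tx+d^Ty$ is known at all times, since a descent changes it by $c^T\Delta+c^T\xi+d^Tv$. The phase returns the $y$ of the cheapest pair that it has visited.

**Lemma 10:** With high probability a phase takes time $(mp+p^{O(1)})m^{o(1)}$ and returns a point with $F(y)-F^*\le M/2$.

**Proof:** By Fact C, each cut removes at least one fifth of the volume of $Y$. Before each cut, $Y$ contains a ball of radius $\rho/2$. So there are $O(p\log m)$ cuts, and $p\,m^{o(1)}$ iterations in all. By Facts A and C and Lemmas 5 and 8, each iteration costs $(m+p^{O(1)})m^{o(1)}$, apart from the work counted in Lemma 9. The number of random events involved is polynomial, so all of them succeed with high probability.

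Suppose that every pair visited has cost at least $F^*+M/2$. By Lemmas 7 and 8 and induction, every cut satisfies
$$\theta\,\hat h^T(y^*-y^\circ)\le-g/20\qquad\text{for all }y^*\in Y^* .$$
Then $\hat h$ is never zero, and $Y$ always contains $Y^*$, which contains a ball of radius $\rho$. The phase could not end, contrary to the bound on the number of iterations. □

## 5. Conclusion

Any point of $[0,1]^p$ is within $m^{O(1)}$ of optimal for $F$. After $O(\log m)$ phases the error is at most $\eta/2$. One exact evaluation of $By$ and one use of Fact A then give the flow. Together with Lemma 1 this establishes:

**Theorem:** *There is an absolute constant $\kappa$ with the following property. Let (Q) be feasible, with at most $m$ nodes and arcs, with $p\le m$ additional variables, and with coefficients of absolute value $m^{O(1)}$. Let $\eta\ge m^{-O(1)}$. A randomized algorithm using*
$$(mp+p^\kappa)\,m^{o(1)}$$
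*real operations finds, with high probability, a pair $(x,y)$ with $y\in[0,1]^p$. Its cost exceeds the optimum by at most $\eta$, and it violates each of the other constraints by at most $\eta$.*

*In particular, the bound holds for the min cost flow problem in a feasible processing network with polynomially bounded costs, supplies and bounds. Here $m$ counts only the nodes and transportation arcs, and the $p$ processes may have any order. The proportions and the bounds on the processing arcs are satisfied exactly.*

For $p\le m^{1/(\kappa-1)}$ the time is $m^{1+o(1)}p$. This is almost linear in the size of a dense instance of (Q). The theorem also applies to two-stage programs in which $p$ bounded first-stage variables determine the supplies and capacities of a flow problem in each scenario. In that case $m$ is the total size of the scenario networks.

The algorithm does not produce an exactly optimal basis. It also gives no gain over the cutting plane method when there are only $O(m)$ processing arcs. To reach time almost linear in the number of arcs, plus $p^{O(1)}$, for all processing networks, one would have to do the same for tall sparse linear programs. As far as we know, that problem is open.
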